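# Range Restricted Rules and Constraints on Simple Conceptual Graphs: a Short Proof of the Bounded Arity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Baget and Mugnier classified reasoning with simple conceptual graphs, rules and constraints when the rules are *range restricted* and the relations have *bounded arity*. Deduction is NP-complete with rules alone, $\Pi_2^P$-complete with inference rules and constraints, and $\Sigma_3^P$-complete when evolution rules are combined with constraints. We give a shorter, self-contained proof of this theorem. All lower bounds come from one construction over a fixed fact graph, the truth table of NAND. The upper bounds rest on one consistency test that asks three NP questions and does not assume irredundant graphs. Membership holds for every fixed arity bound, and hardness for every bound of at least two. The same argument gives the known classification for negative constraints.

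## 1. Introduction

Simple conceptual graphs (Sowa, 1984; Chein & Mugnier, 1992) represent facts by labelled graphs, which are compared by a homomorphism called *projection*. Baget and Mugnier (2002) added rules and constraints and obtained the $\mathcal{SG}$ family of reasoning models. Deduction with unrestricted rules is undecidable. Their central complexity result, Theorem 12, determines the place of each model with rules in the polynomial hierarchy when rules are range restricted and arities are bounded. This is the theorem we reprove.

The original proof builds three successive reductions from problems on 3-CNF formulas, using a type hierarchy and a fact graph that depend on the formula. It proves membership problem by problem. For the models that combine rules and constraints, it assumes that graphs are irredundant and refers to the rule-free case for the removal of this assumption. We simplify the proof in three ways:

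1. One construction gives all the lower bounds. Its fact graph always consists of the same six nodes, and it needs neither subtypes nor clausal form.
2. Redundancy is handled by one oracle question. We need no closure of a graph under rules and no folding onto an irredundant subgraph.
3. Consistency is analysed once. The models with evolution rules then use it as an oracle.

The only external result in the proof is the completeness of quantified Boolean formulas for the levels of the hierarchy.

Section 2 defines the problems and states the theorem. Sections 3 and 4 contain its proof. Section 5 treats some variants and is not needed for that proof. Section 6 credits the ideas we borrow.

## 2. Basic Notions: the $\mathcal{SG}$ Family

The notions below are those of Baget and Mugnier (2002).

### 2.1 Definitions and Notations

A *support* provides finite, explicitly given partial orders of concept types and of relation types. Each relation type has an arity, and comparable types have the same arity. The support also provides pairwise incomparable *individual markers*, each with a fixed concept type. The *generic marker* $*$ is greater than all of them.

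**Definition 1 (Simple graph, projection)** *A simple graph (SG) has finitely many concept nodes and relation nodes. A concept node is labelled by a type and a marker, and is called generic or individual according to its marker. A relation node $r(c_1,\dots,c_j)$ has a type $r$ of arity $j$ and a list of $j$ concept nodes, its neighbors, which need not be distinct.*

*A projection from one SG into another maps concept nodes to concept nodes and relation nodes to relation nodes. It preserves $i$-th neighbors for every $i$, and it sends each node to a node with a smaller or equal label, concept labels being compared componentwise.*

Projections compose. A *subgraph* is a set of nodes that contains the neighbors of its relation nodes. An SG is *irredundant* if it projects into none of its strict subgraphs. An *irredundant form* of $H$ is an irredundant subgraph into which $H$ projects. One always exists: take a smallest subgraph into which $H$ projects.

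A *colored SG* is an SG $D$ with a distinguished subgraph $D_{(0)}$. The set of its other nodes is denoted by $D_{(1)}$.

**Definition 2 (Rules)** *A rule $R$ is a colored SG, with hypothesis $R_{(0)}$ and conclusion $R_{(1)}$. To apply it to $H$, choose a projection $\pi:R_{(0)}\to H$ and add to $H$ a copy of $R_{(1)}$, replacing each neighbor $c\in R_{(0)}$ by $\pi(c)$. The rule is range restricted if $R_{(1)}$ contains no generic concept node. An $\mathcal R$-derivation is a finite, possibly empty, sequence of applications of rules from $\mathcal R$.*

We keep the two conventions of the original theorem. Facts and derived graphs have at most one node per individual marker. An application does not add a relation node if one with the same type and neighbor list is already present. An application may therefore leave the graph unchanged.

**Definition 3 (Constraints)** *A constraint $C$ is a colored SG, declared positive or negative, whose subgraph $C_{(0)}$ is called its trigger.*

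- *If $C$ is negative, a violation of $C$ in $H$ is a projection of $C$ into $H$.*
- *If $C$ is positive, a violation of $C$ in $H$ is a projection $\pi$ of $C_{(0)}$ into an irredundant form $K$ of $H$ that does not extend to a projection of $C$ into $K$.*

*$H$ satisfies a set of constraints if none of them has a violation in $H$.*

**Definition 4 (Consistency)** *A violation $\pi$ of a positive constraint $C$ in $H$ is $\mathcal R$-restorable if there are a graph $H'$ that is $\mathcal R$-derived from $H$, and a projection $\rho$ of $H'$ into an irredundant form $K'$ of $H'$, such that $\rho\circ\pi$ extends to a projection of $C$ into $K'$. Violations of negative constraints are not restorable.*

*A triple $(G,\mathcal R,\mathcal C)$ is consistent if, in every graph $\mathcal R$-derived from $G$, every violation of a constraint of $\mathcal C$ is $\mathcal R$-restorable.*

These definitions allow any irredundant form. Fixing one form for each graph gives the same problems, as we check in Section 5.3.

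### 2.2 The Problems and their Complexity

An instance consists of a support and, as required, a fact graph $G$, a set $\mathcal R$ of *inference rules*, a set $\mathcal E$ of *evolution rules*, a set $\mathcal C$ of constraints and an SG $Q$, the *goal*.

**Definition 5 (Decision problems)**

- *$\mathcal{SR}$-deduction: does $Q$ project into a graph $\mathcal R$-derived from $G$? If so, $Q$ is deducible from $(G,\mathcal R)$.*
- *$\mathcal{SRC}$-consistency: is $(G,\mathcal R,\mathcal C)$ consistent?*
- *$\mathcal{SRC}$-deduction: are the answers to both preceding questions positive?*
- *$\mathcal{SEC}$-deduction: is there an $\mathcal E$-derivation $G=G_0,\dots,G_m$ such that every $G_i$ satisfies $\mathcal C$ and $Q$ projects into $G_m$?*
- *$\mathcal{SREC}$-deduction: is there a sequence $G=G_0,\dots,G_m$ such that every $(G_i,\mathcal R,\mathcal C)$ is consistent, each $G_{i+1}$ comes from $G_i$ by an $\mathcal R$-derivation followed by one application of a rule of $\mathcal E$, and $Q$ is deducible from $(G_m,\mathcal R)$?*

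Recall that $\Sigma_2^P=\mathrm{NP}^{\mathrm{NP}}$, $\Pi_2^P=\text{co-}\Sigma_2^P$ and $\Sigma_3^P=\mathrm{NP}^{\Pi_2^P}$. Reductions are polynomial-time many-one.

**Theorem 1 (Baget & Mugnier, 2002, Theorem 12)** *Suppose that all rules are range restricted and that arities are bounded by a constant $k$. Then:*

- *$\mathcal{SR}$-deduction is NP-complete;*
- *$\mathcal{SRC}$-consistency and $\mathcal{SRC}$-deduction are $\Pi_2^P$-complete;*
- *$\mathcal{SEC}$-deduction and $\mathcal{SREC}$-deduction are $\Sigma_3^P$-complete.*

*Membership holds for every $k$, and hardness for every $k\ge3$.*

The original reductions also use arity three. Section 5.1 lowers this to two.

## 3. Upper Bounds: Three Questions to an Oracle

### 3.1 Derivations and Restorations

**Property 1 (Short derivations)** *Let $N$ be the size of an instance satisfying the assumptions of Theorem 1. A sequence of rule applications starting from $G$ adds at most $L=N+N^{k+1}$ nodes. Hence at most $L$ of the applications change the graph.*

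*Proof:* Nodes are never removed. Each added concept node carries an individual marker that occurs in a rule, and no marker is added twice. So there are never more than $N$ concept nodes. An added relation node is determined by its type (at most $N$ choices) and its neighbor list (at most $N^k$ choices), and it is not added twice. □

Deleting the applications that change nothing does not affect the result of a derivation. A nondeterministic polynomial-time machine can therefore reach any derived graph, by guessing a list of rules and projections and checking each application. We call this *guessing a derivation*.

**Property 2 (Restoration)** *A violation $\pi$ of a positive constraint $C$ in $H$ is $\mathcal R$-restorable iff there are a graph $H'$ that is $\mathcal R$-derived from $H$, and projections $\rho:H'\to H'$ and $\sigma:C\to H'$, such that $\sigma$ extends $\rho\circ\pi$.*

*Proof:* The condition is necessary because an irredundant form of $H'$ is a subgraph of $H'$. Conversely, let $f$ project $H'$ into an irredundant form $K'$. Then $f\circ\rho$ and $f\circ\sigma$ map into $K'$, and $f\circ\sigma$ extends $(f\circ\rho)\circ\pi$. □

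### 3.2 Consistency and Deduction

**Property 3 (Consistency test)** *Under the assumptions of Theorem 1, deciding whether $(G,\mathcal R,\mathcal C)$ is consistent is in $\Pi_2^P$. So is deciding whether $G$ satisfies $\mathcal C$.*

*Proof:* We recognize inconsistency in $\mathrm{NP}^{\mathrm{NP}}$. Guess an $\mathcal R$-derivation from $G$ to a graph $H$, and a constraint $C\in\mathcal C$. If $C$ is negative, guess a map from $C$ to $H$ and accept iff it is a projection.

If $C$ is positive, guess and check a subgraph $K$ of $H$, a projection $H\to K$ and a projection $\pi:C_{(0)}\to K$. Then ask:

1. Does $K$ project into one of its strict subgraphs?
2. Does $\pi$ extend to a projection of $C$ into $K$?
3. Do $H'$, $\rho$ and $\sigma$ as in Property 2 exist?

All three questions are in NP, the last by Property 1. Accept iff all three answers are "no". The first two answers then say that $K$ is an irredundant form of $H$ and that $\pi$ is a violation. The third says that this violation is not restorable. So some run accepts exactly when $(G,\mathcal R,\mathcal C)$ is inconsistent.

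To recognize that $G$ does not satisfy $\mathcal C$, take $H=G$ and omit the third question. □

*Proof of Theorem 1, membership:* For $\mathcal{SR}$-deduction, guess a derivation and a projection of $Q$. This places the problem in NP. Property 3 covers $\mathcal{SRC}$-consistency. $\mathcal{SRC}$-deduction is the conjunction of these two problems, so it is in $\Pi_2^P$.

For $\mathcal{SEC}$ and $\mathcal{SREC}$, a witnessing sequence $G_0,\dots,G_m$ remains one when we delete a term equal to its predecessor. By Property 1 we may thus assume $m\le L$. Guess the sequence, the derivations that connect its terms, and the certificate that $G_m$ yields $Q$. Submit each $G_i$ to the appropriate test of Property 3. This is an $\mathrm{NP}^{\Pi_2^P}$ computation. □

## 4. Lower Bounds: a Single Construction

We start from the following classical result.

**Theorem 2 (Cook, 1971; Stockmeyer, 1977; Wrathall, 1977)** *Given a Boolean formula $\varphi$ over disjoint sets of variables $X,Y,Z$, deciding whether $\exists X\,\forall Y\,\exists Z\,\varphi$ holds is $\Sigma_3^P$-complete. The problem is $\Pi_2^P$-complete when $X=\emptyset$, and NP-complete when $X=Y=\emptyset$.*

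### 4.1 The Construction

Write $X=\{x_1,\dots,x_n\}$. In polynomial time, rewrite $\varphi$ as a circuit of two-input NAND gates whose output is a gate. The support has one concept type $\mathit{Bit}$, two individual markers $0$ and $1$, a ternary relation type $\mathit{nand}$, and pairwise incomparable unary relation types $p_1,\dots,p_n$.

**The facts.** The graph $B$ has two individual nodes, $0$ and $1$, and four relation nodes:
$$\mathit{nand}(0,0,1),\quad \mathit{nand}(0,1,1),\quad \mathit{nand}(1,0,1),\quad \mathit{nand}(1,1,0).$$
For $a\in\{0,1\}^n$, let $B_a$ be $B$ together with $p_1(a_1),\dots,p_n(a_n)$. If $n=0$, then $B_a=B$.

**The circuit.** The graph $\Gamma_\varphi$ has one concept node for each variable and each gate. The node of the output gate is the individual $1$, and all the others are generic. Each gate $g$ with inputs $u,v$ contributes the relation node $\mathit{nand}(u,v,g)$.

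A projection of $\Gamma_\varphi$ into $B$, or into $B_a$, is precisely an assignment of bits under which every gate is evaluated correctly and the output is $1$. Hence:

> $(\star)$ An assignment of the variables extends to such a projection iff it satisfies $\varphi$.

**The constraint.** The positive constraint $C$ is $\Gamma_\varphi$ together with $p_1(x_1),\dots,p_n(x_n)$. Its trigger consists of these $n$ relation nodes and the concept nodes of $X\cup Y$.

**The rule.** The hypothesis of $E$ consists of $n$ isolated generic nodes $x_1,\dots,x_n$. Its conclusion is $p_1(x_1),\dots,p_n(x_n)$. This rule is range restricted, and the graphs obtained by applying it once to $B$ are exactly the $B_a$.

### 4.2 Hardness

**Property 4** *For $a\in\{0,1\}^n$, the following are equivalent:*

1. *$B_a$ satisfies $\{C\}$;*
2. *$(B_a,\emptyset,\{C\})$ is consistent;*
3. *$\forall Y\,\exists Z\,\varphi(a,Y,Z)$ holds.*

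*Proof:* A projection of $B_a$ into itself fixes the two individual nodes, hence every relation node, so it is the identity. Thus the only irredundant form of $B_a$ is $B_a$ itself, and without inference rules no violation is restorable. Conditions 1 and 2 therefore both say that every projection of the trigger into $B_a$ extends to $C$.

These projections send each $x_i$ to $a_i$ and are arbitrary on $Y$. By $(\star)$, the one that gives $Y$ the values $b$ extends to $C$ iff $\exists Z\,\varphi(a,b,Z)$ holds. □

*Proof of Theorem 1, hardness:* In all cases, take $G=B$ and $\mathcal R=\emptyset$.

*NP-hardness.* Let $X=Y=\emptyset$. By $(\star)$, the goal $\Gamma_\varphi$ is deducible iff $\exists Z\,\varphi$ holds.

*$\Pi_2^P$-hardness.* Let $X=\emptyset$. By Property 4, $(B,\emptyset,\{C\})$ is consistent iff $\forall Y\,\exists Z\,\varphi$ holds. For deduction, add the goal consisting of the individual node $1$, which projects into $B$.

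*$\Sigma_3^P$-hardness.* Adding an unused variable if necessary, assume $n\ge1$. Take $\mathcal E=\{E\}$, $\mathcal C=\{C\}$ and the goal $Q=p_1(x)$, with $x$ generic. Neither the trigger nor $Q$ projects into $B$. So $B$ has no violation, and a successful sequence needs at least one step.

The first step leads to some $B_a$, which must meet condition 1 of Property 4 in $\mathcal{SEC}$, or condition 2 in $\mathcal{SREC}$. Conversely, one step to such a $B_a$ is enough, since $Q$ projects into it. In both models, the answer is therefore positive iff $\exists X\,\forall Y\,\exists Z\,\varphi$ holds. □

This completes the proof of Theorem 1.

## 5. Some Particular Cases and Variants

### 5.1 Binary Relations

**Corollary 1** *The hardness statements of Theorem 1 also hold for $k=2$, with a fixed fact graph.*

*Proof:* Add a concept type $\mathit{Row}$ incomparable with $\mathit{Bit}$, and incomparable binary relation types $e_1,e_2,e_3$. Replace each node $\mathit{nand}(u_1,u_2,u_3)$ by a new $\mathit{Row}$ node $t$ and the three relation nodes $e_j(t,u_j)$. In $B$, the four new concept nodes are distinct individuals. In $\Gamma_\varphi$ they are generic, and the trigger of $C$ is unchanged.

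A generic $\mathit{Row}$ node and its three relation nodes can be mapped iff the images of $u_1,u_2,u_3$ form a row of the NAND table. So $(\star)$ still holds. All concept nodes of $B_a$ are still distinct individuals, and the proofs of Section 4.2 apply. □

### 5.2 Negative Constraints

The next result was originally proved with a further reduction. Here it is enough to change the sign of $C$.

**Corollary 2 (Baget & Mugnier, 2002, Theorem 14)** *Suppose that rules are range restricted, arities are bounded by a constant $k\ge2$, and all constraints are negative. Then $\mathcal{SRC}$-consistency is co-NP-complete, $\mathcal{SRC}$-deduction is DP-complete, and deduction in $\mathcal{SEC}$ and $\mathcal{SREC}$ is $\Sigma_2^P$-complete.*

Here DP is the class of intersections of an NP language with a co-NP language. Deciding whether one given formula is satisfiable and another is not is DP-complete (Papadimitriou & Yannakakis, 1984).

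*Proof:* On negative constraints, the machine of Property 3 asks no question, so both tests are in co-NP. The membership proof of Theorem 1 then gives DP for $\mathcal{SRC}$-deduction, and $\mathrm{NP}^{\mathrm{NP}}$ for the last two problems.

For hardness, take $Y=\emptyset$ and declare $C$ negative, using Section 5.1 if $k=2$. By $(\star)$, $B_a$ has no violation iff $\forall Z\,\neg\varphi(a,Z)$ holds. When $X=\emptyset$, consistency thus means that $\varphi$ is unsatisfiable. Deduction of a goal $\Gamma_\psi$ means that, in addition, $\psi$ is satisfiable. When $X\ne\emptyset$, the last argument of Section 4.2 shows that $p_1(x)$ is deducible iff $\exists X\,\forall Z\,\neg\varphi$ holds. This is the complement of the $\Pi_2^P$-complete problem of Theorem 2. □

### 5.3 A Note on the Choice of Irredundant Forms

It is customary to speak of *the* irredundant form $\mathrm{irr}(H)$. We check that this makes no difference.

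**Property 5** *Under the assumptions of Theorem 1, satisfaction and consistency are unchanged if Definitions 3 and 4 use only one chosen irredundant form of each graph.*

*Proof:* A projection of an irredundant graph into itself is onto. It is thus a permutation, some positive power of it is the identity, and it is an automorphism. Two irredundant forms of $H$ project into each other, and both composites are automorphisms, so the forms are isomorphic. This settles satisfaction.

The proof of Property 2 works with the chosen forms, so restorability is unchanged. Suppose that, in all graphs derived from $G$, the violations of a positive constraint $C$ into chosen forms are restorable. We must restore an arbitrary violation $\pi$ of $C$ in a derived graph $H$.

By Property 1, there is a graph $M$ derived from $G$ that no rule of $\mathcal R$ enlarges. Identify added nodes by their marker, or by their type and neighbors. Induction on the derivation of $H$ gives $H\subseteq M$. Replaying the derivation of $M$ from $H$ therefore yields $M$.

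Let $f$ project $M$ into $\mathrm{irr}(M)$. Either $f\circ\pi$ extends to $C$, or it is a violation into a chosen form and hence restorable. Only $M$ can be derived from $M$. So in both cases there is a projection $\rho:M\to M$ such that $\rho\circ f\circ\pi$ extends to a projection of $C$ into $M$. Property 2, applied with $M$ and $\rho\circ f$, shows that $\pi$ is restorable. □

## 6. Related Works

The closest work is Baget and Mugnier (2002), to which Theorem 1 and Corollary 2 are due. We keep three of its ideas:

- Property 1 is the counting argument of its Properties 11 and 12.
- Composing a trigger projection with a projection of the graph into itself appears, for the rule-free case, in the proof of its Theorem 8.
- Its $\Sigma_3^P$ reduction already assigns the three quantifier blocks to a rule application, a trigger and the extension of that trigger.

What we remove is the encoding that carries these quantifiers. It uses four concept types per variable, related by subtyping, and one relation type with up to seven facts per clause. It is developed through Theorems 2, 8 and 12 of that paper. We also replace the separate quantifier descriptions of $\mathcal{SRC}$, $\mathcal{SEC}$ and $\mathcal{SREC}$ by Property 3.

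The journal paper mentions a more direct $\Pi_2^P$ reduction in its conference predecessor (Baget & Mugnier, 2001), and the family is the subject of a chapter of Chein and Mugnier (2009). We have not consulted these two texts, and our comparison is with the journal proof.

Evaluating formulas over a fixed two-element database is a standard technique. Introducing a variable for each gate goes back to Tseitin (1968), and Gottlob and Schwentick (2011), among others, represent gates by query atoms. Positive constraints have the form of tuple generating dependencies, whose evaluation problem was studied by Pichler and Skritek (2011).

Grahne and Onet (2013, Theorem 1) show that detecting a violation of such a dependency is $\Sigma_2^P$-complete. They use a fixed Boolean database for hardness, and a guess followed by an NP question for membership. Our case $X=\emptyset$ is a NAND version of their reduction, and Property 3 adds to their test one question for redundancy and one for restoration. Eiter, Faber, Fink, and Woltran (2007) study the effect of bounded arity on logic programs more generally.

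## 7. Conclusion

We have reproved the classification of the $\mathcal{SG}$ family for range restricted rules and bounded arity. The proof has two components:

- a test for unrestorable violations by one guess and three NP questions, valid for redundant graphs as well;
- one circuit encoding over the NAND table, whose cases with one, two and three quantifier blocks give the three lower bounds.

The construction also shows that hardness needs no inference rule, at most one evolution rule and at most one constraint, even when the fact graph is fixed.
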